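# Secrecy Rate Region of the Ordered Broadcast Channel with an Eavesdropper: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends two confidential messages to two receivers over a discrete memoryless channel that is overheard by an eavesdropper. Secret superposition coding is known to be optimal when the three outputs form a degraded chain. We determine exactly how far this hypothesis can be relaxed within the degraded, less noisy and more capable orders, assuming that the first receiver is at least more capable than the second. There are three comparisons: first receiver over second, second receiver over eavesdropper, and first receiver over eavesdropper. We first obtain a single-letter capacity region when the last comparison and one other are at least less noisy, and one of the three is degraded. We then show that, for every other combination of orders, no algorithm approximates the capacity region of all channels in the class, even to within a fixed number of bits. In particular, the region of a less noisy chain is uncomputable, although one degraded pair makes it single-letter. The negative results use finite alphabets of unbounded size and rest on the known undecidability of subgroup tests and of nonlocal games.

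## I. Introduction

Shannon [1] gave secrecy its information theoretic meaning. Wyner [2] showed that channel noise can replace a secret key when the wire-tapper sees a degraded version of the receiver's signal. Csiszár and Körner [3] solved the general wire-tap channel. Their result shows that Wyner's formula survives under the less noisy and more capable orders of Körner and Marton [4].

Bagherikaram, Motahari and Khandani [5] studied the broadcast channel with an eavesdropper (BCE), with receivers $Y_1,Y_2$ and eavesdropper $Z$. For the chain $X\to Y_1\to Y_2\to Z$, their Theorem 2 gives the capacity region as the closed convex hull of the pairs satisfying

$$R_1\le I(X;Y_1|U)-I(X;Z|U),\qquad R_2\le I(U;Y_2)-I(U;Z).\tag{1}$$

Ekrem and Ulukus [6] independently treated degraded receivers that are all less noisy than the eavesdropper. Benammar and Piantanida [7] solved the case in which $Y_1$ is less noisy than $Y_2$ and $Z$ is degraded from $Y_1$. These are the closest earlier results. Each keeps one degraded pair, and neither shows whether one is needed.

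Without secrecy, superposition coding is optimal for three less noisy receivers [8], but it can fail for three receivers with degraded message sets [9]. Marton's bound is not tight in general [10], and a characterization with unbounded auxiliary alphabets appears in [11]. Uncomputability has recently been established for other memoryless models; see [12], [13] and their references.

In this paper, we settle all 34 classes of the BCE obtained by ordering $Y_1$ over $Y_2$ and, optionally, each receiver over $Z$. Secret superposition is optimal in 15 classes, of which nine are covered by [5]–[7]. In the other 19 the capacity region is uncomputable. The main new tool, used for the less noisy chain, is a convex polynomial that rewards correlation along the edges of a sparse graph and cannot be exploited by dense correlation.

Section II fixes the model. Sections III and IV give the two sides of the dichotomy, and Section V concludes. The main proofs are in the appendices.

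## II. Preliminaries

Logarithms are natural, and $\|\cdot\|$ is the Frobenius norm. A BCE is a memoryless channel $P(y_1,y_2,z|x)$ on finite alphabets. A stochastic encoder maps independent uniform messages $W_1,W_2$ to $X^n$.

**Definition 1.** A pair $(R_1,R_2)$ is achievable if there are codes of these rates for which Receiver $j$ decodes $W_j$ with vanishing error probability and $I(W_1,W_2;Z^n)=o(n)$. The capacity region $\mathcal C$ is the closure of the set of achievable pairs.

**Definition 2.** For channel outputs $A,B$, we write

- $A\succeq_{\mathsf D}B$ if $B$ is a stochastically degraded version of $A$;
- $A\succeq_{\mathsf L}B$ (less noisy) if $I(U;A)\ge I(U;B)$ whenever $U\to X\to(A,B)$, or equivalently if $I(X;A)-I(X;B)$ is concave in the input law;
- $A\succeq_{\mathsf M}B$ (more capable) if $I(X;A)\ge I(X;B)$ for every input law.

The relation $\succeq_{\mathsf N}$ imposes no condition. In order of strength, $\mathsf N<\mathsf M<\mathsf L<\mathsf D$.

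**Definition 3.** For $\alpha\ge\mathsf M$, the class $[\alpha,\beta,\gamma]$ consists of all BCEs with
$$Y_1\succeq_\alpha Y_2,\qquad Y_2\succeq_\beta Z,\qquad Y_1\succeq_\gamma Z.$$
Since the orders are transitive, we always take $\gamma\ge\min(\alpha,\beta)$.

Put $\Delta^{AB}(\Omega)=I(X^n;A^n|\Omega)-I(X^n;B^n|\Omega)$. Let $\Delta_i^{AB}(\Omega)$ be the same difference for position $i$ alone.

**Lemma 1.** If $\Omega\to X^n\to(A^n,B^n)$, then $\Delta^{AB}(\Omega)=\sum_i\Delta_i^{AB}(\Omega,A^{i-1},B_{i+1}^n)$.

*Proof.* This form of the Csiszár sum identity follows by telescoping $I(X^n;A^i,B_{i+1}^n|\Omega)$. ∎

Hence any bound $I(X;A)-I(X;B)\le E\theta(X)$ that holds for all input laws extends additively to blocks. The orders also extend to blocks.

**Lemma 2.** Up to terms $o(n)$, every achievable pair satisfies

$$nR_2\le\Delta^{Y_2Z}(\emptyset)-\Delta^{Y_2Z}(W_2),\tag{2}$$
$$nR_1\le\Delta^{Y_1Z}(W_2)\quad\text{if }Y_1\succeq_{\mathsf M}Z,\tag{3}$$
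$$n(R_1+R_2)\le\Delta^{Y_1Z}(\emptyset)\quad\text{if }Y_1\succeq_{\mathsf M}Y_2\succeq_{\mathsf M}Z.\tag{4}$$

*Proof.* Fano's inequality and secrecy give (2) and $nR_1\le\Delta^{Y_1Z}(W_2)-\Delta^{Y_1Z}(W_1,W_2)$. The subtracted term is nonnegative, which gives (3). For (4), exchange the users in (2) and (3), add, and use $\Delta^{Y_2Z}(W_1)\le\Delta^{Y_1Z}(W_1)$. ∎

## III. The Capacity Region of the Partly Degraded BCE

The dichotomy is governed by the condition

$$\gamma\ge\mathsf L,\qquad\max(\alpha,\beta)\ge\mathsf L,\qquad\max(\alpha,\beta,\gamma)=\mathsf D.\tag{5}$$

**Theorem 1.** If (5) holds, the capacity region of every BCE in $[\alpha,\beta,\gamma]$ is the closure of the set of nonnegative pairs satisfying

$$R_2\le I(U;Y_2|T)-I(U;Z|T),\tag{6}$$
$$R_1+R_2\le I(X;Y_1|U)+I(U;Y_2|T)-I(X;Z|T),\tag{7}$$
$$R_1+R_2\le I(X;Y_1|T)-I(X;Z|T)\tag{8}$$

for some $T\to U\to X\to(Y_1,Y_2,Z)$.

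The proof is in Appendix A.

**Remark 1.** If $\alpha,\beta\ge\mathsf L$, then $T$ may be taken constant and (8) is redundant. The region is then the closed convex hull of (1).

## IV. Uncomputability for the Remaining Classes

**Theorem 2.** Suppose that (5) fails, and fix any $c>0$. No algorithm, given a BCE in $[\alpha,\beta,\gamma]$ with rational transition probabilities, always returns a rational polygon within Hausdorff distance $c$ of $\mathcal C$.

The proof is in Appendix B.

**Remark 2.** No computable formula describes $\mathcal C$ throughout such a class. In particular, for every $k$, the $k$-letter version of (1) misses $\mathcal C$ by arbitrarily many bits on some less noisy chain. The case $[\mathsf D,\mathsf M,\mathsf M]$ shows that [5, Remark 4], which asserts (1) when only the receivers are degraded, does not hold.

Theorem 2 is derived from a problem without auxiliary variables. Given channels $A,B,C$ on one input alphabet, a rational $\mu\in(0,1]$, and a computable cost $\ell$, put $\lambda=1+\mu$ and

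$$J(X^n)=I(X^n;A^n)+\mu I(X^n;C^n)-\lambda I(X^n;B^n),$$
$$\Phi=\sup_{n,\,X^n}\frac1n\Big[J(X^n)+\sum_iE\ell(X_i)\Big].$$

**Theorem 3.** No algorithm computes $\Phi$ to a prescribed accuracy for all finite rational channels with $A\succeq_{\mathsf L}B\succeq_{\mathsf L}C$, even for $\mu=1$.

**Theorem 4.** No algorithm computes $\Phi$ to a prescribed accuracy for all finite rational channels with $A\succeq_{\mathsf D}B$.

These are proved in Appendices C and D. Throughout the appendices, the constants in $O(\cdot)$, the rates in $o(\cdot)$, and the thresholds meant by "large enough" come from explicit inequalities. In the reductions they are computable from the data and independent of $n$.

## V. Conclusion

For two receivers, the first at least more capable than the second, condition (5) is the exact range of order hypotheses under which secret superposition is always optimal. Outside this range no computable replacement exists. The negative statements concern whole classes, and we do not decide computability for fixed alphabet sizes.

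## Appendix A: Proof of Theorem 1

*Achievability.* The inner bound of [7, Theorem 2] holds for every BCE. With its variables set to $Q=U_2=U$ and $U_1=X$, it consists of (6)–(8) and two further constraints. One bounds $R_1$ by the right side of (8). The other bounds $R_1+R_2$ by the sum of the right sides of (6) and (8). Both are redundant.

*Converse.* We use a replacement inequality in the spirit of [6], [8].

**Lemma 3.** Let $A\succeq_{\mathsf L}B$ and $A'\succeq_{\mathsf L}B'$, with at least one pair degraded. If $i\ne j$ and $\Omega$ consists of messages and of outputs at positions other than $i,j$, then
$$\Delta_i^{AB}(\Omega,A'_j)\le\Delta_i^{AB}(\Omega,B'_j).$$

*Proof.* The right side minus the left side equals
$$I(A_i;A'_j|\Omega)-I(B_i;A'_j|\Omega)-I(A_i;B'_j|\Omega)+I(B_i;B'_j|\Omega).$$
This is symmetric in the two pairs, so we may take $B_i$ physically degraded from $A_i$. It then equals $I(A_i;A'_j|B_i,\Omega)-I(A_i;B'_j|B_i,\Omega)\ge0$. ∎

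By (5), Lemma 3 applies to $(Y_1,Z)$ together with one other pair. In both cases below we finish by adjoining a uniform time index to $T$ and $U$.

*1) The other pair is $(Y_1,Y_2)$.* Let $T_i=(Y_2^{i-1},Z_{i+1}^n)$ and $U_i=(W_2,T_i)$. Lemma 1 turns (2) into (6). By (3) and repeated use of Lemma 3,
$$nR_1\le\sum_i\Delta_i^{Y_1Z}(W_2,Y_1^{i-1},Z_{i+1}^n)\le\sum_i\Delta_i^{Y_1Z}(U_i).$$
Adding (6) gives (7), which implies (8) because $Y_1\succeq_{\mathsf L}Y_2$.

*2) The other pair is $(Y_2,Z)$.* Let $T_i$ be constant and $U_i=(W_2,Y_2^{i-1},Y_{1,i+1}^n)$. Lemma 1 and concavity give $\Delta^{Y_jZ}(\emptyset)\le\sum_i\Delta_i^{Y_jZ}(\emptyset)$ for $j=1,2$, so (4) gives (8). Lemmas 1 and 3 give $\Delta^{Y_2Z}(W_2)\ge\sum_i\Delta_i^{Y_2Z}(U_i)$, so (2) gives (6). Finally, the right sides of (2) and (3) add up to $\Delta^{Y_2Z}(\emptyset)+\Delta^{Y_1Y_2}(W_2)$. By Lemma 1 in reversed time, the last term is $\sum_i\Delta_i^{Y_1Y_2}(U_i)$. This gives (7). ∎

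## Appendix B: Proof of Theorem 2

A class that violates (5) contains one of
$$[\mathsf L,\mathsf L,\mathsf L],\quad[\mathsf M,\mathsf M,\mathsf D],\quad[\mathsf D,\mathsf M,\mathsf M],\quad[\mathsf M,\mathsf D,\mathsf M].$$
It contains the first if no order is $\mathsf D$, the second if $\max(\alpha,\beta)\le\mathsf M$, and one of the last two if $\gamma\le\mathsf M$.

The $k$-fold product of a channel stays in its class and has region $k\mathcal C$. An algorithm of accuracy $c$ would therefore compute weighted sum capacities to any accuracy. We show that it would then compute $\Phi$ to within $O(\delta)$, for any $\delta>0$, contradicting Theorem 3 or 4. Below, $q$ is the size of the current input alphabet, which we identify with $\mathbb Z_q$.

*1) Absorbing a cost.* Choose a rational $\rho\in(0,1)$ with $\rho\ln(2q)\le\delta$, a constant $c_0$, and positive integers $m_x$ with $|\rho\ln m_x-\ell(x)-c_0|\le2\delta$. Split each letter $x$ into $m_x$ letters, and let $A$ also reveal the new letter with probability $\rho$. This raises $I(X^n;A^n)$ by at most $\rho\sum_i(E\ln m_{X_i}+\ln q)$. Independent uniform splitting raises it by at least $\rho\sum_iE\ln m_{X_i}$. Thus any cost can be absorbed into $A$, up to a known constant and $O(\delta)$. The orders are preserved.

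*2) Tags.* Adjoin $K\in\mathbb Z_q^r$ to the input, with $r\ge2$. The channel draws fair bits $S_t$ and forms $F_t=K_t+S_tX$. A *full tag* reveals $(S,F)$. A *tag* does the same, but erases each $F_t$ independently with probability $1/2$.

Let $\iota$ be the information that a tag carries about $(X,K)$. Under any conditioning, $H(K_t)+H(K_t+X)\ge H(X)$. The chain rule therefore gives $\iota\ge\frac r4(H(X)-\iota)$, that is, $\iota\ge\frac r{r+4}H(X)$. So for large $r$ a tag is more capable than any given channel of $X$ that is wholly erased with positive probability.

Adjoining a tag to an output raises its block information by at most $\frac{nr}2\ln q$. Equality holds for independent uniform $K^n$, and the tag is then independent of $X^n$.

In an instance of Theorem 4 we may erase each of $A,B,C$ with a small positive probability. By Lemma 1, this changes $\Phi$ by $O(\delta)$. We assume this has been done whenever tags are used.

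*3) The classes $[\mathsf M,\mathsf M,\mathsf D]$ and $[\mathsf M,\mathsf D,\mathsf M]$.* Take an instance of Theorem 4 and absorb its cost. Let $(P,Q,\mu')$ be $(A,C,\mu)$ for the first class and $(C,A,1/\mu)$ for the second. Set
$$Z=B,\qquad Y_2=(Q,\text{ tag of }X),\qquad Y_1=(P,\text{ tag of }(X,K)),$$
where $K$ is the key of the first tag. With long enough tags, this BCE lies in the required class.

By (2) and (4), $(R_1+R_2)+\mu'R_2$ is at most a known constant plus
$$\sup_{n,X^n}\frac1n\big[I(X^n;P^n)+\mu'I(X^n;Q^n)-(1+\mu')I(X^n;B^n)\big],$$
which is $\Phi$ or $\Phi/\mu$. To attain this, use (6)–(8) on blocks, with uniform keys, constant $T$, and $U=(X^n,K^n)$. Here $I(U;Y_1^n)\le n\ln q\le I(U;Y_2^n)$, so (7) is redundant and (6), (8) can be met with equality.

*4) The classes $[\mathsf L,\mathsf L,\mathsf L]$ and $[\mathsf D,\mathsf M,\mathsf M]$.* For the first class, take an instance of Theorem 3.

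For the second, take an instance of Theorem 4. Give $A$ a full tag and $B$ its erased version, so that $A\succeq_{\mathsf D}B\succeq_{\mathsf M}C$. A random half of a family of variables retains at least half its entropy on average. Hence $J$ rises by at most
$$H(F^n|A^n,S^n)-\tfrac\lambda2H(F^n|B^n,S^n)\le(1-\tfrac\lambda2)nr\ln q,$$
with equality for uniform keys. So $\Phi$ changes by a known constant.

In either case, fix a positive rational law $Q$ on the alphabet of $B$ and put
$$\theta(x)=D(P_{B|X=x}\|Q)+H(C|X=x).$$
Absorb the cost $\ell-\lambda\theta$ into $A$. Let $C$ take values in $\mathbb Z_m$. Define a BCE with input $\bar X=(X,G)$, where $G\in\mathbb Z_m^r$ and $r\ge\max(1,\delta^{-1}\ln q)$, by
$$Y_1=(G,A),\qquad Y_2=(G,B),\qquad Z=(V,C+G_V),$$
with $V$ uniform on $\{1,\dots,r\}$. Since $Z$ is degraded from $(G,C)$, this BCE lies in the required class.

For $U\to\bar X^n$, consider

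$$\lambda\Delta^{Y_2Z}(\emptyset)+\big[I(\bar X^n;Y_1^n|U)+\mu I(\bar X^n;Z^n|U)-\lambda I(\bar X^n;Y_2^n|U)\big].\tag{9}$$

By (2) and (3), this bounds $n(R_1+\lambda R_2)$ when $U=W_2$. By (6)–(8), it is achievable whenever $I(U;Y_2^n)\ge I(U;Z^n)$.

Replacing $Z$ by $(G,C)$ shows that the bracket is at most the average of $J(X^n)$ conditioned on $(U,G^n)$. For a single letter,
$$H(C+G_V|V)\ge H(G|X)/r\ge H(G)/r-\delta,$$
and therefore
$$I(\bar X;Y_2)-I(\bar X;Z)\le(r-1)\ln m+E\theta(X)+\delta.$$
Let $\Psi_Q=\max_{\mathcal C}(R_1+\lambda R_2)-\lambda(r-1)\ln m-c_0$. Lemma 1 now gives $\Psi_Q\le\Phi+O(\delta)$.

Conversely, fix a nearly optimal block law for $\Phi$, and let $\bar Q$ be the average law of its outputs $B_i$. Split its letters uniformly, concatenate many independent copies, and permute all positions at random. Let $U$ consist of the permutation and an independent uniform sequence $G^n$, where $n$ is now the total length. Then $I(U;Y_2^n)\ge nr\ln m\ge I(U;Z^n)$, and the bracket in (9) is the sum of $J$ over the copies.

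The permuted input is uniform on each type class, and its type concentrates. Its divergence from the corresponding i.i.d. law is therefore $o(n)$, and so is that of $B^n$. It follows that
$$\Psi_Q\ge\Phi-O(\delta)-\lambda D(\bar Q\|Q).$$
Maximizing $\Psi_Q$ over a fine enough finite grid of laws $Q$ gives $\Phi$ to within $O(\delta)$. ∎

## Appendix C: Proof of Theorem 3

A *test* consists of a finite set $S$, a ball $\mathcal B$ about the identity $e$ of the free group on $S$, and a rational function table $\chi:\{0,1\}^{\mathcal B}\to[0,1]$. The payoff of an action of the group on $\{1,\dots,n\}$ is
$$\frac1n\sum_i\chi\big((1\{w(i)=i\})_{w\in\mathcal B}\big).$$
The *sofic value* $\mathsf v$ is the supremum over all finite actions. Bowen, Chapman, Lubotzky and Vidick [14], [15] proved that no algorithm computes $\mathsf v$ to a prescribed accuracy.

For a joint law $P$ with marginals $p,p'$, put $\Sigma=P-p\otimes p'$ and

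$$K_F(P)=\sum_{r\ge2}\frac{(-1)^r}{r!\,(r-2)!}\big\langle\nabla^rF(p),\Sigma^{\otimes r}\nabla^rF(p')\big\rangle.\tag{10}$$

This depends only on the restriction of $F$ to the simplex. If $F$ is a function of certain means, we may differentiate in those means and let $\Sigma$ be their cross-covariance matrix.

Write $p_i,p_{ij}$ for the marginals of $X^n$. Call a law *local* if each letter is a function of independent bits and shares bits with a bounded number of other letters.

**Lemma 4.** Given a test and a rational $\delta>0$, one can compute an alphabet, rational polynomials $F,g$ on its simplex, and a rational $\kappa>0$ with the following properties. The function $F-\kappa|p|^2$ is convex. With
$$\mathcal E=\sum_ig(p_i)-\sum_{i\ne j}K_F(p_{ij}),\qquad\mathcal S=\kappa^2\sum_{i\ne j}\|p_{ij}-p_i\otimes p_j\|^2,$$

(a) every law of $X^n$ satisfies $\mathcal E+\mathcal S\le n(\mathsf v+\delta)$;

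(b) every action with payoff $\mathsf v'$ yields a local law with $\mathcal E-\mathcal S\ge n(\mathsf v'-\delta)$. The locality bound depends only on the test.

*Proof.* We choose an even integer $k$, then $M$, then $\Lambda$, then $1/\kappa$, each large enough given the earlier choices.

*1) Construction.* A letter is a vector of signs. Its *labels* are $y$, $y_s$ for $s\in S$, and $z_w$ for $w\in\mathcal B$. The *links* of $s$ are the pairs of linear forms
$$(L,L')=(y_s,y)\quad\text{and}\quad(L,L')=\Big(\frac{4y_s+3z_{ws}}5,\frac{4y+3z_w}5\Big),\quad w,ws\in\mathcal B.$$
Number all links by $\nu=1,2,\dots$ and put $k_\nu=k+2\nu$. Each link has two *ports* of four further signs, $(o_1,o_2,c_1,c_2)$ and $(o'_1,o'_2,c'_1,c'_2)$. Let $o$ collect the $o$-signs of all ports. Let $c$ collect all other coordinates, including the labels.

In a polynomial, a coordinate stands for its mean. Define
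$$\Xi_\nu=o_1o_2c_1c_2L^{k_\nu},\qquad\Xi'_\nu=o'_1o'_2c'_1c'_2L'^{\,k_\nu},\qquad H=k^2\sum_\nu(\Xi_\nu-\Xi'_\nu),$$
$$\mathcal P=\sum_{a,b}M_{ab}\,o_a^2c_b^2,\qquad F_0=\Lambda|o|^2+\mathcal P+H,\qquad F=F_0+\Lambda(y^2+z_e^2)+\kappa|p|^2.$$
Here $M_{ab}=M$ if $c_b$ is a label, or if $o_a,c_b$ lie in one port and have the same subscript there. Otherwise $M_{ab}=M^{-2}$.

In an inner product, a coordinate at position $i$ stands for the centered random variable in $L^2$. Thus $\Xi_\nu(i)$ and $\Xi'_\nu(i)$ are symmetric tensors. We normalize their inner products to be the permanent of the covariance matrix of their factors, divided by $k_\nu!$. Put $\Theta_\nu=\Xi_\nu-\Xi'_\nu$. The links have distinct even degrees, so setting the means to zero in $K_H$ gives
$$K^0(i,j)=\sum_\nu h_\nu\langle\Theta_\nu(i),\Theta_\nu(j)\rangle,\qquad h_\nu=\frac{k^4}{(k_\nu+1)(k_\nu+2)}\ge k.$$

Let $\hat\chi(p)\in[0,1]$ be the multilinear extension of $\chi$, evaluated at $(\operatorname{Cov}(z_e,z_w)^2)_w$. Let $f(p)$ be the sum of the squares of all means and of the following covariances: between a $y$-label and a $z$-label, between a label and a port sign, and between two distinct signs of one port. Set
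$$g=\hat\chi-\sum_\nu h_\nu\|\Theta_\nu\|^2-\Lambda f.$$

*2) Proof of (b).* Take independent fair signs $\xi_i,\xi'_i$ and put
$$y(i)=\xi_i,\qquad y_s(i)=\xi_{s(i)},\qquad z_w(i)=\xi'_{w(i)}.$$
Let all $o$-signs be further independent fair signs. For each link of $s$, with $j=s(i)$, put
$$(c_1,c_2)(i)=(o'_1,o'_2)(j),\qquad(c'_1,c'_2)(j)=(o_2,o_1)(i).$$

This law is local, $f=0$, and $\sum_i\hat\chi(p_i)=n\mathsf v'$. Also $\Xi_\nu(i)=\Xi'_\nu(s(i))$, so $\sum_i\Theta_\nu(i)=0$. The contribution of $H$ therefore cancels the middle term of $g$.

The terms with $r=2$ in (10) total $O(\Lambda\kappa n)$. Because of the exchange of $o_1$ and $o_2$, no two monomials of $\mathcal P$ with weight $M$ at different positions involve the same pair of signs. The terms with $r=4$ thus total $O(n/M)$. Since $\mathcal S=O(\kappa^2n)$, part (b) follows.

*3) Convexity and a bound for one pair.* Put $q=\mathcal P+H$. For a mean vector $m$, let
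$$D_b=\sum_aM_{ab}m_{o_a}^2\ge M^{-2}|m_o|^2.$$
Each derivative $\partial_{b_1}\cdots\partial_{b_r}H$ with $r\ge2$ in the $c$-variables is

$$O\big(M^{-1}\sqrt{D_{b_1}D_{b_2}}\big),\tag{11}$$

with a constant independent of $M$. Indeed, each term of $H$ has the factor $o_1o_2$ and is linear in $c_1$ and in $c_2$.

Fix $M$ large. By (11), the $c$-block of $\nabla^2q$ dominates $\operatorname{diag}(D_b)$. The mixed block is $O(|m_o|)$. Hence, for some $\sigma>0$,

$$v^T\nabla^2q(m)v\ge\sigma|m_o|^2|v_c|^2-O(|v_o|^2).\tag{12}$$

So $F_0$ is convex for large $\Lambda$, and so is $F-\kappa|p|^2$.

For two letters with means $m,m'$ and cross-covariance $\Sigma$, put
$$a_1=\|\Sigma_{oo}\|,\quad a_2=|m'_o|\|\Sigma_{oc}\|,\quad a_3=|m_o|\|\Sigma_{co}\|,$$
$$a_4=|m_o||m'_o|\|\Sigma_{cc}\|,\quad a_5=\|\Sigma_{oc}\|\|\Sigma_{co}\|.$$
Expand $K_q$ into monomials in $m,m',\Sigma$. Since $q$ is a quadratic form in $o$, each monomial has two $o$-indices from each letter. Each also has at least two covariance factors. There are three kinds.

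- *All four indices occur in means.* Let $\Gamma=\sum_{b,b'}D_bD'_{b'}\Sigma_{bb'}^2$. The terms from $\mathcal P$ alone give $2\Gamma$. By (11), the others are $O(\Gamma/M)$. The total is at least $\Gamma\ge M^{-4}a_4^2$.

- *All four occur in $\Sigma_{oc}$ or $\Sigma_{co}$.* Setting the means to zero changes the total by $O((|m|+|m'|)a_5^2)$. After that, $\mathcal P$ and $H$ do not interact, because their degrees differ. The terms from $\mathcal P$ are nonnegative. Those from $H$ give $K^0+O(a_1(a_1+a_5))$.

- *All other monomials.* With a factor from $\Sigma_{oo}$, such a monomial is $O(a_1a_j)$ for some $j$. Without one, count the $o$-indices that each letter places in a covariance. The counts $(1,0),(2,0),(1,1),(2,1)$ give $O(a_2a_4),O(a_2^2),O(a_2a_3),O(a_2a_5)$, respectively. The remaining counts are symmetric.

Moreover, (12) gives
$$K_{F_0}-K_q\ge(2\Lambda^2-O(\Lambda))a_1^2+\sigma\Lambda(a_2^2+a_3^2).$$
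By the arithmetic-geometric mean inequality, for large $\Lambda$,

$$K_{F_0}\ge K^0+\Lambda a_1^2-O(\Lambda^{-1}+|m|+|m'|)\,a_5^2.\tag{13}$$

Adding a convex quadratic $Q$ to a convex function raises its kernel by at least $K_Q$, since the cross terms are traces of products of positive semidefinite matrices. So $K_F$ exceeds $K_{F_0}$ by at least
$$2\Lambda^2(\Sigma_{yy}^2+\Sigma_{z_ez_e}^2)+2\kappa^2\|P-p\otimes p'\|^2.$$

*4) Summing over pairs.* Put
$$\mathcal W_i=f(p_i)+\sum_{j\ne i}(a_1^2+\Sigma_{yy}^2+\Sigma_{z_ez_e}^2)(i,j),\qquad\mathcal W=\sum_i\mathcal W_i.$$
With $O_i=\sum_ao_a(i)^{\otimes2}$ and $C_i=\sum_bc_b(i)^{\otimes2}$, we have
$$a_5(i,j)^2=\langle O_i\otimes C_i,C_j\otimes O_j\rangle,\qquad\langle O_i\otimes C_i,O_j\otimes C_j\rangle=O(a_1(i,j)^2).$$
For bounded weights $t_i\ge0$, the Cauchy–Schwarz inequality gives

$$\sum_{i,j}t_i\,a_5(i,j)^2=O\Big(\big(\textstyle\sum_it_i^2+\mathcal W\big)^{1/2}(n+\mathcal W)^{1/2}\Big).\tag{14}$$

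Sum (13), and apply (14) with $t_i=1$ and with $t_i$ the norm of the mean at position $i$. This yields

$$\mathcal E+\mathcal S\le\sum_i\hat\chi(p_i)-k\sum_\nu\Big\|\sum_i\Theta_\nu(i)\Big\|^2-\frac\Lambda2\mathcal W+O(n/\Lambda).\tag{15}$$

*5) Proof of (a).* We may assume that the left side of (15) is nonnegative. Then $\mathcal W=O(n/\Lambda)$ and $\|\sum_i\Theta_\nu(i)\|^2\le2n/k$.

Call $i$ *good* if $\mathcal W_i\le\Lambda^{-1/2}$. All but $O(n/\sqrt\Lambda)$ positions are good. Fix a link, and take two of its tensors, primed or not, at positions $i,j$. If their linear forms have covariance $\rho$, expanding the permanent bounds their inner product in absolute value by

$$O\big(k^4|\rho|^{k_\nu-4}(a_1^2+a_5^2)(i,j)\big),\tag{16}$$

with a constant depending only on the test. By (14) and (16), for large $\Lambda$ we can delete the positions that are not good and keep the squared norm of the sum below $3n/k$. Each remaining tensor has squared norm at least $1/2$.

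Call two remaining tensors *close* if $|\rho|\ge1-k^{-1/2}$. By (14) and (16), the absolute inner products of all pairs that are not close total $O(k^4e^{-\sqrt k/2}n)$. Split the sum into the tensors with no close partner and the rest, and expand its squared norm. This shows that only $O(n/k)$ tensors have no close partner.

From now on, $o(1)$ refers to $k\to\infty$, "most" means all but a fraction $o(1)$, and $\approx$ means $L^2$-distance $o(1)$. For distinct good $j,j'$,

$$\langle L'(j),y(j)\rangle\ge\tfrac45-o(1),\qquad|\langle L'(j'),y(j)\rangle|\le\tfrac35+o(1).\tag{17}$$

Thus two primed tensors are never close, and no unprimed tensor is close to two primed ones. Most positions are therefore matched one-to-one so that $L(i)\approx\pm L'(j)$.

For the link $(y_s,y)$, extend this matching to a permutation, and let $s$ act by that permutation. Then $y_s(i)\approx\pm y(s(i))$ for most $i$. For any other link of $s$, we have $|\langle L(i),y(s(i))\rangle|\ge4/5-o(1)$, so (17) forces $j=s(i)$. Taking inner products with $y(j)$ shows that the two signs agree. Subtracting gives $z_{ws}(i)\approx\pm z_w(s(i))$.

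By induction on word length, $z_w(i)\approx\pm z_e(w(i))$ for all $w\in\mathcal B$ and most $i$. At good positions this implies
$$\operatorname{Cov}(z_e(i),z_w(i))^2=1\{w(i)=i\}+o(1).$$
Hence $\sum_i\hat\chi(p_i)\le n(\mathsf v+o(1))$, and (15) gives (a). ∎

*From Lemma 4 to channels.* A *probe* is a rational-valued function $\varphi:\mathcal X\to[-\frac14,\frac14]$. It produces a sign whose mean given $x$ is $\varphi(x)$. A finitely supported measure $\nu$ of mass less than one defines a channel $Y_\nu$. With probability $\nu(\varphi)$ it outputs $\varphi$ and its sign, and otherwise it erases.

Put
$$\psi(t)=\tfrac12\sum_\pm(1\pm t)\ln(1\pm t)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)},\qquad F_d(p)=\sum_\varphi d(\varphi)\psi(E_p\varphi)$$
for a signed measure $d$. A probe carries information $E\psi(\varphi(X))-\psi(E\varphi(X))$. So $Y_{\nu+d}\succeq_{\mathsf L}Y_\nu$ whenever $F_d$ is convex.

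Expanding $(1+x)\ln(1+x)$ shows that two probe signs with means $m,m'$ and covariance $\rho$ have mutual information

$$\sum_{r\ge2}\frac{(-\rho)^r}{r!\,(r-2)!}\psi^{(r)}(m)\psi^{(r)}(m').\tag{18}$$

Integrating (18) against $d\otimes d$ gives $K_{F_d}$.

On the simplex, any rational polynomial is a rational combination of powers $(E_p\varphi)^{2h}$ with $|\varphi|\le1$, for one large $h$. Solving a Vandermonde system gives a rational combination of $\psi(\eta t),\dots,\psi(h\eta t)$ equal to $t^{2h}+O(\eta^2)$ on the complex disc $|t|\le3$. By Cauchy's estimates, we can therefore find rational $d,d'$ such that

- $F_d$ is strongly convex;
- $|K_{F_d}-K_F|\le\frac12\kappa^2\|P-p\otimes p'\|^2$;
- $|2F_{d'}+g|\le\delta$.

For small rational $\epsilon$ and $|t|\le1$, let
$$\nu_t=\epsilon(|d|+|d'|)+t\epsilon d+t^2\epsilon^2d'.$$
Take $(A,B,C)=(Y_{\nu_1},Y_{\nu_0},Y_{\nu_{-1}})$, $\mu=1$, and $\ell(x)=-2\epsilon^2F_{d'}(\delta_x)$, where $\delta_x$ is the point mass. Since $F_d\pm\epsilon F_{d'}$ is convex, $A\succeq_{\mathsf L}B\succeq_{\mathsf L}C$.

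The function $I(X^n;Y_{\nu_t}^n)$ is affine in the measure used at each position. Its mixed derivative at two positions is minus the conditional mutual information between the two signs. Also, $J$ is its second derivative in $t$ averaged with density $1-|t|$. Hence $\epsilon^{-2}(J+\sum_iE\ell(X_i))$ is an average of

$$\sum_iE[-2F_{d'}(\tilde p_i)]-\sum_{i\ne j}EK_{F_d+2t\epsilon F_{d'}}(\tilde p_{ij}),\tag{19}$$

where $\tilde p_i,\tilde p_{ij}$ are posteriors given the outputs at all other positions. For small $\epsilon$, this kernel differs from $K_F$ by at most $\kappa^2\|P-p\otimes p'\|^2$.

For the upper bound, let $\pi=1-O(\epsilon)$ be the erasure probability. We may restrict the two sums in (19) to erased positions, after multiplying them by $\pi^{-1}$ and $\pi^{-2}$. All posteriors are then marginals of one law, the posterior given the whole output. Lemma 4(a) bounds (19) by $n(\mathsf v+2\delta+O(\epsilon))$.

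For the lower bound, use the local law of Lemma 4(b). The posterior of a letter, or of two neighboring letters, equals its prior unless a neighbor is unerased. This has probability $O(\epsilon)$. Two other letters remain independent unless a path of unerased positions joins them. As degrees are bounded, the expected number of such pairs is $O(\epsilon n)$. Thus (19) is at least $n(\mathsf v'-2\delta-O(\epsilon))$.

We conclude that $|\epsilon^{-2}\Phi-\mathsf v|\le2\delta+O(\epsilon)$. Computing $\Phi$ would therefore compute $\mathsf v$. ∎

## Appendix D: Proof of Theorem 4

*1) A problem about projections.* For a graph on $\{1,\dots,d\}$ with edge set $\mathcal G$, put
$$\mathsf a=\sup\frac1n\Big[\sum_j\operatorname{tr}P_j-2\sum_{\{j,l\}\in\mathcal G}\operatorname{tr}P_jP_l\Big],$$
over all $n$ and all orthogonal projections $P_j$ on $\mathbb R^n$. Complex projections give the same value, by doubling $n$.

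The theorem $\mathrm{MIP}^*=\mathrm{RE}$ [16] computes from a Turing machine a finite two-player game with the following properties. If the machine halts, there are finite-dimensional projections $P_{qa}$ with $\sum_aP_{qa}=I$ such that $P_{qa}P_{q'a'}=0$ whenever $(q,q')$ is asked and $(a,a')$ is rejected. Otherwise, no finite-dimensional entangled strategy wins with probability above $1/2$.

We use the game graph of [17]; see also [18]. Its vertices are the pairs $(q,a)$ not rejected against themselves. Two vertices are adjacent if they have the same question or form a rejected pair. With $H_q=\sum_aP_{qa}$ and $Q$ questions, the bracket above equals
$$nQ-\sum_q\|H_q-I\|^2-2\sum_{\text{edges with }q\ne q'}\operatorname{tr}P_{qa}P_{q'a'}.$$
So halting gives $\mathsf a=Q$.

Conversely, if $\mathsf a=Q$, both subtracted sums can be made arbitrarily small relative to $n$. Conjugate each $P_{qa}$ by $\max(H_q,I)^{-1/2}$ and complete the result to a measurement. This moves it by $O(\|H_q-I\|)$. On a maximally entangled state these measurements win with probability tending to one. Thus $\mathsf a<Q$ exactly when the machine does not halt, and $\mathsf a$ is uncomputable.

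*2) Reduction to one projection.* Let $d\times d$ matrices act on the first factor of $\mathbb R^N=\mathbb R^d\otimes\mathbb R^n$. Let $S$ be antisymmetric, with $S_{jl}=1$ on edges $j<l$ and zero on non-edges. Put
$$W=k\operatorname{diag}(1,\dots,d),\quad L=W^2,\quad D=\operatorname{diag}(1-\deg j),\quad\Gamma=D-L^2+[S,L].$$
For a projection $P$ on $\mathbb R^N$,
$$h(P):=\|WPW\|^2+\operatorname{tr}\Gamma P=n|\mathcal G|+\operatorname{tr}DP-\tfrac12\|[P,L]-S\|^2.$$
Let $\mathsf b=\sup_{n,P}h(P)/n\ge0$. We claim that $\mathsf b=\mathsf a+O(k^{-2})$.

With $\Theta=2P-I$, define
$$h_0(P)=n|\mathcal G|+\operatorname{tr}DP-\tfrac18\|\Theta S+S\Theta\|^2.$$
For $P=\bigoplus_jP_j$, this is the bracket defining $\mathsf a$. Since $\Theta$ anticommutes with $[P,L]$, we have $h\le h_0$. If $h(P)\ge0$, then $\|[P,L]\|=O(\sqrt n)$. So $P$ is within $O(\sqrt n/k^2)$ of its block-diagonal part, and hence of a block-diagonal projection. This gives the upper bound.

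For the lower bound, start with a block-diagonal $\Theta$ and put $S^-=(S-\Theta S\Theta)/2$. Solve $[K,L]=2S^-$ blockwise, with zero diagonal blocks. Then $K$ is symmetric, anticommutes with $\Theta$, and has operator norm $O(k^{-2})$. The projection $P'$ defined by $2P'-I=(\Theta+K)(I+K^2)^{-1/2}$ satisfies $[P',L]=S^-+O(k^{-2})$ in operator norm. Hence $h(P')=h_0(P)+O(n/k^2)$.

Thus $\mathsf b$ is uncomputable. We now fix $W,\Gamma$. By convexity, $\|WPW\|^2+\operatorname{tr}\Gamma P\le n\mathsf b$ whenever $0\preceq P\preceq I$.

*3) The channels.* Let $\epsilon^{-1/2}$ be a large integer. A letter is $(r,u)$, with $r\in\{\pm1\}^d$ and each coordinate of $u$ in $\epsilon^3\mathbb Z\cap[-\epsilon^{-3},\epsilon^{-3}]$. Put $v=r-u$. With independent standard Gaussian noises, let
$$C=r,\qquad B=\sqrt\epsilon\,Wu+N_1,\qquad A=(B,\ \epsilon v+N_2),\qquad\mu=\epsilon^{3/2},$$
$$\ell/\mu=\tfrac\epsilon2|Wu|^2-\tfrac{\sqrt\epsilon}2|v|^2+\tfrac{\epsilon^2}4u^T\Gamma u-d\ln2.$$

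We prove that $4\Phi/(\mu\epsilon^2)\to\mathsf b$ at a computable rate. This suffices. Indeed, on a finite input alphabet the two Gaussian outputs can be replaced by finite rational ones with uniformly close mutual information, and Lemma 1 controls the change in $\Phi$.

From now on $r,u,v$ denote blocks in $\mathbb R^N$. Realize $B^n$ as the endpoint of
$$Y_s=s\sqrt\epsilon\,Wu+\text{Brownian motion},\qquad0\le s\le1.$$
Hats denote conditional means given $Y_s$. Put $\mathcal D=N\ln2-H(r)$ and $G=\mu^{-1}(J+\sum_iE\ell(X_i))$. The I-MMSE formula [19] gives

$$G=-\mathcal D+\frac\epsilon2\int_0^1E|W\hat u_s|^2ds-\frac{\sqrt\epsilon}2\mathcal V+\frac{\epsilon^2}4Eu^T\Gamma u,\tag{20}$$

where $E|\hat v_1|^2\le\mathcal V\le E|E[v|A^n]|^2$. The integral term equals $\frac\epsilon2E|Wu|^2-I(X^n;B^n)$, which is the divergence of $B^n$ from standard Gaussian noise.

Uniform signs satisfy $Ee^{\langle t,r\rangle}\le e^{|t|^2/2}$. Combine this bound, and its average over Gaussian $t$, with the Donsker–Varadhan inequality. For any observation $\mathcal F$, with $\mathcal I=\mathcal D+I(r;\mathcal F)$, we obtain

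$$E|E[r|\mathcal F]|^2\le2\mathcal I,\qquad E|Mr|^2\le(1+\theta)E\|M\|^2+2\Lambda\mathcal I/\theta.\tag{21}$$

Here $M$ is $\mathcal F$-measurable, $\|M\|_{\rm op}^2\le\Lambda$, and $0<\theta\le1/2$.

*4) Lower bound.* Take $r$ uniform and $u=Pr$ for a projection $P$. The Gaussian bound on $I(X^n;B^n)$ makes the integral term in (20) at least $\frac{\epsilon^2}4\|WPW\|^2-O(\epsilon^3N)$.

By (21), $E|E[r|A^n]|^2\le\epsilon\operatorname{tr}WPW+\epsilon^2N$. The linear estimator $\sqrt\epsilon\,PWB^n$ gives $E|E[u|A^n]|^2\ge\epsilon\operatorname{tr}WPW-O(\epsilon^2N)$. Since $u$ and $v$ lie in orthogonal subspaces, $\mathcal V=O(\epsilon^2N)$. Hence
$$G\ge\tfrac{\epsilon^2}4h(P)-O(\epsilon^{5/2}N).$$

Rounding $u$ to the grid moves it by $O(\epsilon^3\sqrt N)$ in $L^2$, because $Eu_j^4\le3$. For a signal $a_t$ in standard Gaussian noise, the derivative of the mutual information is $E\langle a_t-\hat a_t,\dot a_t\rangle$, where $\hat a_t$ is its conditional mean. So rounding changes $G$ by $O(\epsilon^{5/2}N)$.

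*5) Upper bound: extracting a matrix.* We may assume $G\ge0$. Put $e=E|u|^2$. By (21), $E|\hat r_1|^2\le2\mathcal D+O(\epsilon e)$. Inserting $\hat u=\hat r-\hat v$ in (20) gives
$$\mathcal D+\sqrt\epsilon\,E|\hat v_1|^2=O(\epsilon^2e),\qquad E|\hat u_1|^2=O(\epsilon e).$$

Let $\Sigma$ denote conditional covariances given $Y_s$. The filtering identities
$$\tfrac d{ds}E|\hat u_s|^2=\epsilon E\|\Sigma_{uu}W\|^2,\qquad\tfrac d{ds}E|\hat v_s|^2=\epsilon E\|\Sigma_{vu}W\|^2$$
give $\int E\|\Sigma_{uu}\|^2=O(e)$ and $\int E\|\Sigma_{vu}\|^2=O(\sqrt\epsilon\,e)$. As $E\operatorname{tr}\Sigma_{uu}\ge e/2$, the Cauchy–Schwarz inequality gives $e=O(N)$.

Fix $\eta\in(0,1/4)$. Until the last paragraph, constants may depend on $\eta$, and $o(\cdot)$ refers to $\epsilon\to0$. Choose $T\in[1-\eta,1]$ with $E\|\Sigma_{vu}\|^2=O(\sqrt\epsilon N)$, and evaluate $\Sigma$ at time $T$. Let $\Pi$ be the spectral projection of $\Sigma_{uu}$ for $[0,1+\eta]$, and put $P=\Sigma_{uu}\Pi$.

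Let $j=\operatorname{rank}(I-\Pi)$ and $t=\operatorname{tr}(I-\Pi)\Sigma_{uu}\ge(1+\eta)j$. Since $r=u+v$,
$$t\le\operatorname{tr}(I-\Pi)\Sigma_{rr}+2\sqrt N\|\Sigma_{vu}\|.$$
By (21) with $M=I-\Pi$ and $\theta=\sqrt\epsilon$, we get $Et\le Ej+O(\epsilon^{1/4}N)$. Therefore $Et=O(\epsilon^{1/4}N)$. With $u^*=u-\Pi(u-\hat u_T)$,

$$E|u^*|^2=O(\epsilon^{1/4}N),\qquad Eu^T\Gamma u=E\operatorname{tr}\Gamma P+o(N).\tag{22}$$

It remains to prove, uniformly for $s\le T-\eta$, that

$$E|W\hat r_s|^2\le\epsilon\big(sE\|WPW\|^2+o(N)\big).\tag{23}$$

*6) An auxiliary observation.* Put $\xi=W\hat r_T/\sqrt\epsilon$, so that $E|\xi|^2=O(N)$. Let $\omega$ be $\sqrt\tau\,\xi$ plus independent standard Gaussian noise. Put
$$\mathcal F_s=\sigma(\omega,Y_{[0,s]}),\qquad\xi_s=E[\xi|\mathcal F_s],\qquad Q_s=\operatorname{Cov}(\xi|\mathcal F_s).$$

We choose $\tau$ by a pinning argument, as in [20]. Since $\frac d{d\tau}E\operatorname{tr}Q_s=-E\|Q_s\|^2$, some $\tau\in[\epsilon^{9/8},\epsilon^{17/16}]$ satisfies
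$$\int_0^TE\|Q_s\|^2ds=O(\kappa^2N/\tau),\qquad\kappa=(\ln(1/\epsilon))^{-1/2}.$$
Also $I(\omega;Y_T)=O(\tau N)$, so (21) gives $E|\xi_0|^2=o(N)$.

Given $\omega$, the law of $Y_{[0,T]}$ is Wiener measure weighted by a smooth positive function of $Y_T$ with bounded logarithmic gradient. We use the standard properties of such a Föllmer process [21, Section 3]. With $\zeta_s=(Y_T-Y_s)/(T-s)$:

- The drift $\beta_s=E[\zeta_s|\mathcal F_s]$ is a martingale, and $\tilde B_s=Y_s-\int_0^s\beta_t\,dt$ is a Brownian motion.
- $d\beta_s=\Delta_s\,d\tilde B_s$, where $\Delta_s=\operatorname{Cov}(\zeta_s|\mathcal F_s)-I/(T-s)$.
- $\frac12E\int_0^T|\beta_s|^2ds$ is the mean conditional divergence from Wiener measure. Here it is $I(\omega;Y_T)+O(\epsilon^2N)=O(\tau N)$.

In particular, $\int_0^{T-\eta}E\|\Delta_s\|^2ds\le E|\beta_{T-\eta}|^2=O(\tau N)$. Itô's formula gives $d\xi_s=M_s\,d\tilde B_s$ with $M_s=\operatorname{Cov}(\xi,\zeta_s|\mathcal F_s)$.

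When $X^n$ is added to the filtration, the drift of $Y$ becomes $\sqrt\epsilon\,Wu+b_s$. The same energy formula gives
$$E\int_0^T|b_s|^2ds=2I(\omega;Y_T|X^n)\le2I(\omega;Y_T)=O(\tau N).$$

*7) Proof of (23).* Split $M_s=M_s^-+M_s^+$ according to whether a squared singular value is at most $\Lambda=\kappa/\tau$ or exceeds it.

For a singular value $\sigma$ of $M_s^+$, with unit singular vectors $x,x'$, put $a=x^TQ_sx$ and $a'=|x'^T\Delta_sx'|$. Then $\sigma^2\le a(\eta^{-1}+a')$. Since $\sigma^2>\Lambda$, this implies $\sigma^2\le a^2/(\eta^2\Lambda)+2aa'$. Summing over singular values,
$$\int_0^{T-\eta}E\|M_s^+\|^2ds\le\int_0^{T-\eta}E\Big[\frac{\|Q_s\|^2}{\eta^2\Lambda}+2\|Q_s\|\|\Delta_s\|\Big]ds=O(\kappa N).$$

Let $m(s)=\int_0^sE\|M_t^-\|^2dt$, which is $O(N)$. We have $E[Wr|\mathcal F_T]=\sqrt\epsilon\,\xi$. The Itô isometry, followed by passage to the larger filtration, gives

$$\sqrt\epsilon\,m(s)=E\Big\langle Wr,\int_0^sM_t^-d\tilde B_t\Big\rangle=E\int_0^s\big\langle(M_t^-)^TWr,\ \sqrt\epsilon\,Wu+b_t-\beta_t\big\rangle dt.\tag{24}$$

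By (21), $E\int_0^s|(M_t^-)^TWr|^2dt=O(N+\Lambda\epsilon N)=O(\kappa\epsilon N/\tau)$. After dividing (24) by $\sqrt\epsilon$, the term $b_t-\beta_t$ therefore contributes $O(\sqrt\kappa N)$. By (22), the part $u^*$ of $u$ contributes $O(\epsilon^{1/16}N)$.

For the remaining part $\Pi(u-\hat u_T)$, condition on $\mathcal F_T$ and use $\Sigma_{ru}\Pi=P+\Sigma_{vu}\Pi$. This gives
$$m(s)=E\int_0^s\langle M_t^-,WPW\rangle dt+o(N)\le\tfrac12m(s)+\tfrac s2E\|WPW\|^2+o(N).$$
Since $E|W\hat r_s|^2\le\epsilon E|\xi_s|^2=\epsilon(m(s)+o(N))$, we obtain (23).

Finally, $E|\hat v_s|^2=o(\epsilon N)$, so (23) also holds for $\hat u_s$. For $s>T-\eta$ use $E|\hat u_s|^2=O(\epsilon N)$, whose constant does not depend on $\eta$. By (20), (22) and $0\preceq P\preceq(1+\eta)I$,
$$G\le\tfrac{\epsilon^2}4\,n\big(\mathsf b+O(\eta)+o(1)\big).$$
Choosing $\eta$ and then $\epsilon$ small completes the proof. ∎

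## References

[1] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, 1949.

[2] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, 1975.

[3] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 1978.

[4] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, 1977.

[5] G. Bagherikaram, A. S. Motahari and A. K. Khandani, "Secrecy rate region of the broadcast channel with an eavesdropper," arXiv:0910.3658.

[6] E. Ekrem and S. Ulukus, "Secrecy capacity of a class of broadcast channels with an eavesdropper," arXiv:0812.0319.

[7] M. Benammar and P. Piantanida, "Secrecy capacity region of some classes of wiretap broadcast channels," arXiv:1407.5572.

[8] C. Nair and Z. V. Wang, "The capacity region of the three receiver less noisy broadcast channel," *IEEE Trans. Inf. Theory*, 2011.

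[9] C. Nair and M. Yazdanpanah, "Sub-optimality of superposition coding region for three receiver broadcast channel with two degraded message sets," *Proc. IEEE ISIT*, 2017.

[10] M. Huang, Y. Liu and Y. Liu, "Sub-optimality of Marton's inner bound for the two-receiver broadcast channel," arXiv:2608.19869.

[11] F. Salek and G. Smith, "A single-letter characterization of the broadcast channel capacity region," arXiv:2612.20853.

[12] "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[13] "The uncomputability of quantum capacity," arXiv:2612.19998.

[14] L. Bowen, M. Chapman, A. Lubotzky and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110.

[15] L. Bowen, M. Chapman and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

[16] Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen, "MIP\*=RE," arXiv:2001.04383.

[17] L. Mančinska, D. E. Roberson and A. Varvitsiotis, "Deciding the existence of perfect entangled strategies for nonlocal games," arXiv:1506.07429.

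[18] L. Mančinska, P. Spaas, T. Spirig and M. Vernooij, "Gap-preserving reductions and RE-completeness of independent set games," arXiv:2505.05253.

[19] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[20] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[21] R. Eldan, J. Lehec and Y. Shenfeld, "Stability of the logarithmic Sobolev inequality via the Föllmer process," arXiv:1903.04522.
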